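# Each Fork Costs a Logarithm: The Minimax Rate of Self-Consistency with Internal Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency estimates the probability of an answer of a large language model (LLM) with squared error of order $1/n$ from $n$ reasoning paths. Zhou et al. (2025) asked whether internal probabilities can accelerate this without adding model error. Their exponential rate takes effect only when $n$ is comparable to the number of paths, which can be exponential in the path length $m$. We determine the optimal rate at smaller budgets, over all methods that resample from prefixes and read next-token probabilities. Let $\sigma_k^2$ be the answer variance left unexplained by $k$ forking positions per path, where the positions are unknown and may differ between paths. For fixed $k$, the minimax estimation error over models with $\sigma_k\le\sigma$ is

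$$\frac{\min\{1,\ \sigma^2(\log m)^k\}}{n},$$

up to powers of $\log\log m$ and $\log(1/\sigma)$. The speedup is attained by *Return-corrected Fork Consistency* (RFC), which is exactly unbiased for every model. When $\sigma_k=0$, the error decays exponentially whatever the entropy of the model, and $(\log m)^{k\pm o(1)}$ rollouts are necessary and sufficient to compute the answer probability exactly.

## 1 Introduction

Sampling several reasoning paths makes the answers of an LLM more reliable. Self-consistency (SC; Wang et al., 2023) scores each answer by its frequency among the paths. This estimate is unbiased, but its squared error falls only as $1/n$, and it ignores the probabilities computed during generation.

Zhou et al. (2025) split the reasoning error into *estimation error* and *model error*, and sought a method that shrinks the first quickly without increasing the second. Their Perplexity Consistency adds the probabilities of the distinct sampled paths that reach an answer $\hat y$. Its error formula carries the factor $(1-p(\hat y\mid x)/N)^n$, where $N$ is the number of paths leading to $\hat y$. A model that can paraphrase has exponentially many such paths, so this factor stays near one. We show that no other aggregation of independent paths does better than $1/n$ in general.

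However, many tokens do not matter for the answer. Bigelow et al. (2024; 2026) observe that the outcome distribution drifts slowly along a path and changes sharply at a few *forks*. At a known fork, one can weight the branches by their exact probabilities and remove that fork's variance. But forks are hidden, and finding one requires the very probabilities we want to estimate. The search also biases the result, because it inspects the future of the path. This leads to our question: *what is the smallest estimation error that internal probabilities allow, and can it be reached with no added model error?*

We answer it with two components. *Fork Consistency* evaluates a prefix by nested bisection and needs no lower bound on the effect of a fork. *Return Correction* cancels the bias of bisection exactly. A matching lower bound shows that each hidden fork multiplies the cost by $\log m$.

The contributions are as follows.

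(1) We split the variance of SC into fork variance and residual variance. Methods that aggregate independent paths remain at rate $1/n$ even when the residual is zero.

(2) With zero residual, Fork Consistency returns the exact answer probability from $(\log m)^{k+o(1)}$ rollouts, and its failure probability then decays exponentially.

(3) For an arbitrary model, RFC has the model error of SC and estimation error $\tilde O(\sigma^2(\log m)^k/n)$ for any given $\sigma\ge\sigma_k$.

(4) Both results are optimal up to logarithmic factors among all adaptive methods. In particular, SC is nearly minimax optimal until $\sigma^2$ drops below $(\log m)^{-k}$.

## 2 Problem and Analysis

We first fix the access model, and then identify the part of the estimation error that internal probabilities can remove.

### 2.1 Problem Formulation

Fix a problem $(x,y)$ and a candidate answer $\hat y$. The LLM generates a path $t$ of $m\ge4$ tokens from a finite vocabulary; shorter paths are padded. We write $p(a\mid u)$ for the probability of token $a$ after prefix $u$, and $t\succeq u$ when $t$ extends $u$. Only prefixes of positive probability are considered.

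Each path has a *score* $f(t)\in[0,1]$. It may be the indicator that the path's answer is $\hat y$, or the probability that the LLM assigns to $\hat y$ after this reasoning (Huang et al., 2026). A *model* is a pair $(p,f)$. Put

$$V(u)=\mathbb E[f(t)\mid t\succeq u],\qquad V(\emptyset)=p(\hat y\mid x).$$

A *rollout* from a chosen prefix samples a completion $t$. It reveals $t$, $f(t)$ and the next-token distributions along $t$. A method may choose its prefixes adaptively, and its cost is its number of rollouts. The estimation error of an estimate $\hat p$ is $\mathbb E(\hat p-p(\hat y\mid x))^2$. If $\hat p$ is unbiased, the reasoning error of Zhou et al. (2025) is

$$\mathcal E(\hat p)=\mathbb E\big(\hat p-\mathbb I[\hat y=y]\big)^2=\underbrace{\operatorname{Var}(\hat p)}_{\text{Estimation Error}}+\underbrace{\big(p(\hat y\mid x)-\mathbb I[\hat y=y]\big)^2}_{\text{Model Error}}.$$

Fix an integer $k\ge1$ and a cutoff $\rho\in(0,1/4]$. A token is *heavy* at $u$ if $p(a\mid u)\ge\rho$, and *light* otherwise. Throughout, $L=\lceil\log_2m\rceil$. The positive constants $c,C$ depend only on $k$ and $\rho$, and may change between occurrences.

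### 2.2 Theoretical Analysis

A *$k$-fork profile* is a real function $W$ on prefixes with three properties:

- $W(u)=\sum_ap(a\mid u)W(ua)$ whenever $|u|<m$.
- $W(ua)=W(u)$ for every light token $a$.
- Every path contains at most $k$ *forks*, meaning prefixes $u$ with $W(ua)\ne W(u)$ for some $a$.

The *residual variance* of a model is

$$\sigma_k^2=\min_W\ \mathbb E\big(f(t)-W(t)\big)^2 .$$

It is defined for every model and is at most $\operatorname{Var}f$. To interpret it, let $\bar V(u)$ be the probability-weighted average of $V(ua)$ over heavy tokens. Set $F(u)=p(u)\sum_{a\text{ heavy}}p(a\mid u)(V(ua)-\bar V(u))^2$.

**Proposition 1 (SC Estimation Error Decomposition).** *Let $S$ range over the sets of proper prefixes that meet each path at most $k$ times. The average score of $n$ independent paths satisfies*

$$\operatorname{Var}(\hat p^{(\mathrm{SC})})=\frac1n\Big(\underbrace{\max_S\sum_{u\in S}F(u)}_{\text{Fork Variance}}+\underbrace{\sigma_k^2}_{\text{Residual Variance}}\Big).$$

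*Moreover, $\sigma_k^2$ is attained by a profile with $|f(t)-W(t)|\le k+1$ for all $t$.*

*Remark.* See Appendix A.1 for the proof. An oracle that knew the best $S$ could branch there and pay only for the residual. Our methods are told nothing about $S$.

**Proposition 2 (Limit of Independent Paths).** *Let $n\le2^{m/2-3}$. Take any estimator that sees $n$ independent paths, their scores and all their next-token distributions. There is a model with indicator scores and $\sigma_2=0$ on which its estimation error is at least $10^{-5}/n$.*

*Remark.* See Appendix A.1. The bound covers Perplexity Consistency, with or without pruning and normalization. Resampling without probabilities is also limited to rate $1/n$, as a single token of unknown bias shows.

**Key Insights.** A faster rate needs resampling and internal probabilities together. It remains to find the price of not knowing where the forks are.

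## 3 Methodology

Both components use internal probabilities through one operation. For a function $h$ on the children of $u$, let

$$\mathsf B_{u,a}h=\begin{cases}\dfrac{\sum_{a'\text{ heavy}}p(a'\mid u)\,h(ua')}{\sum_{a'\text{ heavy}}p(a'\mid u)},&a\text{ heavy},\\[2ex]h(ua),&a\text{ light}.\end{cases}$$

This uses at most $1/\rho$ children. If $a\sim p(\cdot\mid u)$, then $\mathbb E\,\mathsf B_{u,a}V=V(u)$. For every profile and every $a$, we have $\mathsf B_{u,a}W=W(u)$.

### 3.1 Fork Consistency

For $0\le j\le k$, the procedure $\mathrm{FC}_j(s,\eta)$ tries to evaluate a prefix $s$ to tolerance $\eta\ge0$. It may abstain by returning $\bot$. One round has three steps.

1. Draw $R=\lceil4\rho^{-k}\rceil$ rollouts from $s$.
2. Give each rollout $t$ a *reading*. For $j=0$, the reading is $f(t)$. For $j\ge1$, proceed as follows.
   - To *probe* a proper prefix $u$ of $t$ with next token $a$, run $\mathrm{FC}_{j-1}(\cdot,\eta/2)$ on the children used by $\mathsf B_{u,a}$. The probe succeeds if no call abstains, and its value is $\mathsf B_{u,a}$ applied to the outputs.
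   - The probe of $t$ itself always succeeds, with value $f(t)$.
   - By bisection, find a successful prefix that is $s$ or whose parent's probe failed. Its value is the reading.
3. If the readings differ by at most $\eta$, return the midpoint of their range. Otherwise return $\bot$.

To reach failure probability $\delta$, run $C\log(1/\delta)$ rounds. Abstain if at least half of them abstain, and otherwise return the median numerical output. Inner calls use failure probability $\rho/(30R(L+1))$.

**Theorem 1 (Exact Confidence).** *If $\sigma_k=0$, then $\mathrm{FC}_k(\emptyset,0)$ with a budget of $n$ rollouts returns exactly $p(\hat y\mid x)$, except with probability*

$$2\exp\Big(-\frac{n}{C(L\log L)^k}\Big).$$

*Remark.* The proof is in Appendix A.2. With $\bot$ read as $0$, the same quantity bounds the estimation error. It involves neither the number of paths, nor the vocabulary size, nor the sizes of the jumps at the forks.

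When $\sigma_k>0$, Fork Consistency is accurate to $O(\sigma_k)$. Averaging its outputs need not improve on this, since bisection selects a prefix by looking at what follows it.

### 3.2 Return Correction

Suppose bisection selects $u$ because the path looks far from its starting value at several later positions. The selection misses the continuations of $u$ that come back. Each of these can be stopped when it comes back, where its value is close to $V(u)$. The bias is therefore an expectation of small differences, which we can estimate.

The recursive estimator $Z(s,\eta)$ implements this idea. Its parameters $\delta,T,M,\Lambda$ are set in Appendix A.3. If $\eta>1$ or $|s|=m$, it returns the score of one rollout. Otherwise it uses the *scales* $\lambda=2^i\eta\le1$, $i\ge0$.

1. **Tests.** A prefix $v$ raises an *alarm* at scale $\lambda$ if $\mathrm{FC}_k(s,\lambda/4)$ and $\mathrm{FC}_{k-1}(v,\lambda/4)$ return numbers that differ by more than $\lambda$. These calls have failure probability $\delta$, and their outputs are cached within the present call of $Z$. We call $v$ *$\lambda$-far* if it raises an alarm at some scale at least $\lambda$, and *$\lambda$-near* otherwise.

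2. **Search.** Draw a rollout $t$ from $s$. If $t$ is $\lambda$-far, bisect the lengths $|s|,\dots,m$, treating $s$ as near. This finds a near prefix $u$ whose successor on $t$ is far, the *$\lambda$-exit* of $t$. The inspected lengths above $|u|$, including $m$, depend only on $|s|$ and $|u|$. Call them *checkpoints*. A continuation of $u$ *escapes* if it is $\lambda$-far at all checkpoints. Otherwise, its prefix at the first near checkpoint is its *return point*.

3. **Selection.** The pair $(u,\lambda)$ is *approved* if at least $T\rho^k/4$ of $T$ independent pilot continuations escape. Select the approved exit of $t$ with the smallest scale. If there is none, return $f(t)$.

4. **Correction.** Draw fresh continuations of the selected $u$ until one escapes or $T$ have been drawn. Let $w_1,\dots,w_N$ be the return points seen. Output

$$\sum_{i=1}^N\big(\hat V(u)-\hat V(w_i)\big)+\begin{cases}\hat V(u),&\text{if a continuation escaped},\\f(t),&\text{otherwise}.\end{cases}\tag{1}$$

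Here $\hat V(w_i)$ averages $M$ independent copies of $Z(w_i,\Lambda\eta)$. Likewise, $\hat V(u)$ averages $M$ independent copies of $\mathsf B_{u,a}Z(\cdot,\Lambda\eta)$, each with its own $a\sim p(\cdot\mid u)$.

*Return-corrected Fork Consistency* (RFC) with parameter $\sigma$ averages independent copies of $Z(\emptyset,\sigma)$.

**Theorem 2 (RFC Reasoning Error Decomposition).** *Let $0<\sigma\le1$, $H=\log(4L/\sigma)$ and $n\ge CH^CL^k$. RFC is unbiased for every model. If $\sigma_k\le\sigma$, it uses at most $n$ rollouts in expectation and*

$$\mathcal E(\hat p^{(\mathrm{RFC})})\le\underbrace{CH^C\,\frac{\sigma^2L^k}{n}}_{\text{Estimation Error}}+\underbrace{\big(p(\hat y\mid x)-\mathbb I[\hat y=y]\big)^2}_{\text{Model Error}}.$$

*Remark.* The proof is in Appendix A.3. The residual is controlled only in mean square, so it may be spread over all tokens or concentrated on rare prefixes. A wrong choice of $k$ or $\sigma$ never introduces bias. If unbiasedness is not required, $\sigma$ need not be known. Appendix A.4 obtains estimation error $(\sigma_k^2+n^{-2})L^k/n$, up to powers of $\log(nL)$, under a hard budget of $n$ rollouts.

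## 4 Optimality

We now address two questions.

**RQ1: Efficiency.** Can any method find the forks more cheaply?

**RQ2: Efficacy.** When do internal probabilities improve on SC?

Let $\mathcal R_n(\sigma)$ be the minimax estimation error over models of length $m$ with $\sigma_k\le\sigma$. The infimum is over all adaptive methods, biased or not, that use at most $n$ rollouts in expectation on these models.

**Theorem 3 (Lower Bound).** *Let $m\ge C$.*

*(a) If $1\le n\le2^{m/10}$ and $2^{-m/10}\le\sigma\le1$, then*

$$\mathcal R_n(\sigma)\ge\frac{c}{(\log L)^{k+1}}\cdot\frac{\min\{1,\sigma^2L^k\}}{n}.$$

*(b) Suppose a method uses at most $n$ rollouts and returns exactly $p(\hat y\mid x)$ with probability at least $2/3$ whenever $\sigma_k=0$. Then $n\ge c(L/\log L)^k$.*

*Remark.* The proof is in Appendix A.5. It nests $k$ hidden forks whose jumps grow by a factor $\sqrt L$ from one to the next. Resolving the jump at one fork then essentially requires locating the later ones. The hard scores lie in $[1/4,3/4]$. Appending a token that gives $\hat y$ with probability $f(t)$ adds one fork. Hence, for indicator scores and $k\ge2$, both bounds hold with exponent $k-1$.

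SC has estimation error at most $1/(4n)$. Combining this with Theorems 2 and 3 gives the main result.

**Corollary 4 (Minimax Rate).** *For $m\ge C$, $2^{-m/10}\le\sigma\le1$ and $CH^CL^k\le n\le2^{m/10}$,*

$$\frac{c}{H^{k+1}}\cdot\frac{\min\{1,\sigma^2L^k\}}{n}\ \le\ \mathcal R_n(\sigma)\ \le\ CH^C\cdot\frac{\min\{1,\sigma^2L^k\}}{n}.$$

For RQ1, the search costs of the $k$ forks multiply, and no method avoids this. For RQ2, the threshold is $\sigma^2=L^{-k}$, up to powers of $\log L$. Above it, no use of internal probabilities substantially improves on SC in the worst case. Below it, the error falls in proportion to the residual variance, up to the stated logarithms.

## 5 Related Work

Our results connect LLM confidence estimation with sampling on trees.

**LLM Confidence Estimation.** The question and the error decomposition come from Zhou et al. (2025). Adaptive stopping (Aggarwal et al., 2023; Ota et al., 2026) saves samples while keeping the paths independent. Huang et al. (2026) find the optimal stopping rate when each path reveals its final answer distribution, which integrates out one known position. Re et al. (2026) build unbiased estimators from next-token probabilities and a potential on prefixes, in the spirit of doubly robust evaluation (Jiang and Li, 2016). Their variance vanishes for the potential $V$, which must be approximated or learned. Sampling without replacement (Kool et al., 2019) and enumeration (Li et al., 2026) gain by not repeating paths. RFC needs no features, no learned values and no coverage of the probability mass.

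**Forks and Tree Sampling.** The forking-token hypothesis, and the practice of branching over tokens above a probability cutoff, are due to Bigelow et al. (2024). Bigelow et al. (2026) reduce the cost of that analysis by smoothing. Bisection with rollouts is used to find first errors (Luo et al., 2024) and pivotal tokens (Abdin et al., 2024). Unbiased tree sampling goes back to Knuth (1975). Exponentially convergent Monte Carlo is known for Markov chains whose value function is available in parametric form (Kollman et al., 1999). What we add is the exact removal of bisection bias, a guarantee in terms of the residual variance of an arbitrary model, and the matching lower bound.

## 6 Conclusion

Internal probabilities can remove the variance of $k$ hidden forks from self-consistency without adding model error. The price is a factor $(\log m)^k$, and it is unavoidable. When the forks carry all of the variance, convergence is exponential however many reasoning paths there are.

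**Limitations and Future Work.** The results concern rates for fixed $k$ and $\rho$. The constants grow quickly with $k$ and $1/\rho$, and we report no experiments. We assume exact probabilities and count rollouts rather than tokens. Because of the factor $H^C$, Corollary 4 fixes the exponent of $L$ only when $\log(1/\sigma)=L^{o(1)}$, a range that includes the threshold. For indicator scores, the exponent is determined only to lie between $k-1$ and $k$.

## A Theoretical Results

### A.1 Proof of Proposition 1 and Proposition 2

*Proposition 1.* Fix $S$. As a function of the path, a profile with forks in $S$ is a constant plus one term $\mathbb I[t\succeq u]\,h_u(t_{|u|+1})$ for each $u\in S$. Here $h_u$ has mean zero and vanishes on light tokens. These terms lie in mutually orthogonal subspaces of $L^2(p)$.

The projection of $f$ has constant $V(\emptyset)$ and $h_u(a)=V(ua)-\bar V(u)$ on heavy tokens. The term of $u$ has squared norm $F(u)$, so the squared distance to $f$ is $\operatorname{Var}f-\sum_{u\in S}F(u)$. Minimizing over $S$ gives the identity. The last claim follows from $|h_u|\le1$. ∎

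*Proposition 2.* Let the first $m-1$ tokens be fair bits. Give each prefix $u$ of length $m-2$ an independent $z_u$ with density $\phi(z)=8\cos^2(4\pi z)$ on $[-1/8,1/8]$. After $ua$, the last token gives score $1$ with probability $\mu+(-1)^az_u$, and score $0$ otherwise. For $\mu\in[1/2,5/8]$, every such model has $\sigma_2=0$ and $V(\emptyset)=\mu$.

Compare $\mu=1/2$ with $\mu=1/2+\varepsilon$, where $\varepsilon=1/(100\sqrt n)$. The sampled prefixes $u$ are distinct except with probability $1/32$. When they are distinct, the data depend on $\mu$ only through $n$ independent draws from $\phi(\cdot-\mu)$. We have

$$\int\big(\sqrt{\phi(z)}-\sqrt{\phi(z-\varepsilon)}\big)^2dz\le\varepsilon^2\int\big((\sqrt\phi)'\big)^2=16\pi^2\varepsilon^2.$$

The two data laws are thus within total variation $4\pi/100+1/32<1/5$. Le Cam's two-point bound gives error at least $\varepsilon^2/10$. ∎

### A.2 Proof of Theorem 1

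Fix the optimal profile $W$ of Proposition 1. Let $r(s)$ be the largest number of forks at or after $s$ on a path through $s$. Define

$$e(s)=\mathbb E[\,|f(t)-W(t)|\mid t\succeq s],\qquad b(s)=\mathbb E[(f(t)-W(t))^2\mid t\succeq s].$$

Both are nonnegative martingales along a rollout, and $|V-W|\le e$. We use two facts about a rollout from $s$.

**(F1)** $W$ is nondecreasing along it with probability at least $\rho^{r(s)}$, and likewise nonincreasing. Indeed, each fork has a heavy child of larger value and one of smaller value, so the claim follows by backward induction.

**(F2)** The maximum of $e$ along it exceeds $\alpha e(s)$ with probability at most $1/\alpha$. This is the martingale maximal inequality.

**Lemma 1.** *Let $\theta_j=(\rho/(60R))^{j+1}$ and $\delta\le1/2$. The procedure $\mathrm{FC}_j(s,\eta)$ uses at most $C(L\log L)^j\log(1/\delta)$ rollouts. If $e(s)\le\theta_j\eta$, then with probability at least $1-\delta$:*

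*(i) its output is $\bot$ or lies within $\eta$ of $W(s)$;*

*(ii) its output is not $\bot$ if $r(s)\le j$.*

*Proof.* We induct on $j$. A round makes $R$ rollouts and at most $R(L+1)/\rho$ inner calls, which gives the cost. Consider three events in one round.

- Some rollout has $W$ nondecreasing, and some rollout has $W$ nonincreasing. By (F1), this fails with probability at most $2\exp(-4)$.
- We have $e\le30R\,e(s)$ along all rollouts. By (F2), this fails with probability at most $1/30$. On this event, $|f(t)-W(t)|\le\eta/2$ for each rollout. Also, every child $v$ used in a probe is heavy or lies on the rollout, so $e(v)\le30R\,e(s)/\rho\le\theta_{j-1}\eta/2$.
- All inner calls satisfy (i) and (ii). Given the preceding event, this fails with probability at most $1/30$.

All three hold with probability above $0.89$. Suppose they do.

Since $\mathsf B_{u,a}W=W(u)$, each reading is within $\eta/2$ of $W(u)$ for the prefix $u$ that supplied it. By the first event, the largest reading is at least $W(s)-\eta/2$ and the smallest is at most $W(s)+\eta/2$. A returned midpoint is within $\eta/2$ of both, which proves (i).

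Now let $r(s)\le j$. If a rollout has no fork at or after $s$, then $W=W(s)$ along it. Otherwise, every probe at or after its first such fork succeeds, because the children have $r\le j-1$. Bisection therefore stops at or before that fork. In both cases the reading is within $\eta/2$ of $W(s)$, which proves (ii).

By Hoeffding's inequality, more than three quarters of the rounds satisfy (i) and (ii), except with probability $\delta$. The combined output then satisfies them too. ∎

If $\sigma_k=0$, then $e\equiv0$ and $W=V$. Lemma 1 with $j=k$ and $\eta=0$ proves Theorem 1. ∎

### A.3 Proof of Theorem 2

Set

$$q_0=\rho^k,\qquad\theta=\theta_k,\qquad\delta=\frac{\sigma^2}{2L},\qquad T=\Big\lceil\frac{24}{q_0}\log\frac1\delta\Big\rceil.$$

Lemma 4 below supplies an integer $K\le CH^C$ that does not depend on $M$ or $\Lambda$. We take $M=2K^2$ and $\Lambda=2K^{3/2}$. Every call has $\eta\ge\sigma$, so $T$ and the number of scales are at most $CH$. The recursion has bounded depth, since $\eta$ grows by the factor $\Lambda$.

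Within one call, imagine that all tests and all pilot continuations are drawn in advance, and denote them by $\omega$. Given $\omega$, nearness and approval are deterministic.

**Lemma 2.** *For every model, $\mathbb EZ(s,\eta)=V(s)$.*

*Proof.* The base cases are clear. By induction the recursive estimates are unbiased, so we may replace $\hat V$ by $V$ in (1). Call the resulting output $Z^*$, and condition on $\omega$.

We first claim that, given that $(u,\lambda)$ is selected, $t$ is a continuation of $u$ conditioned to escape. The $\lambda$-exit of $t\succeq u$ is $u$ exactly when certain prefixes of $u$ are near and $t$ escapes. On this event, consider the search at a scale $\lambda'<\lambda$. It also finds the checkpoints far. So it either follows the $\lambda$-search to the end, or finds a prefix of $u$ far and afterwards inspects only prefixes of $u$. Its exit, and the approval of that exit, are therefore determined by $u$. This proves the claim.

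Let $q$ be the escape probability, and let $\bar f$ be the mean score of an escaping continuation. The return point $w$ is a stopping time, so $V(u)=q\bar f+\mathbb E[V(w);\text{return}]$. Equivalently,

$$\mathbb E[V(u)-V(w);\text{return}]=q\,(\bar f-V(u)).$$

The $i$-th continuation is drawn with probability $(1-q)^{i-1}$. With $\alpha=(1-q)^T$, the conditional mean of $Z^*$ is

$$(1-\alpha)(\bar f-V(u))+(1-\alpha)V(u)+\alpha\bar f=\bar f.$$

By the claim, this is also the conditional mean of $f(t)$. If nothing is selected, then $Z^*=f(t)$. Hence $\mathbb EZ^*=\mathbb Ef(t)=V(s)$. ∎

The selected prefix is not a stopping time, so it might favour regions with a large residual. The next lemma limits this effect by the moment argument of Khas'minskii's lemma.

**Lemma 3.** *Let $t'$ be a fresh continuation of the selected prefix. For every function $\varphi\ge0$ on paths,*

$$\mathbb E[\varphi(t');\text{an exit is selected}]\le CH\,\mathbb E\varphi(t)+\sigma^2\max\varphi .$$

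*Proof.* Fix $\omega$. Let $\pi(u)$ be the probability that the selected prefix is $u$, given $t\succeq u$. Relative to a rollout from $s$, the path $t'$ has density $\Phi(t')=\sum_{u\preceq t'}\pi(u)$.

At most one prefix is selected. Hence, given any prefix $v$, the sum of $\pi$ from $v$ onward has mean at most $1$. Bound $\Phi^j$ by $j!$ times the sum over nondecreasing $j$-tuples of positions, and sum out the last position repeatedly. This gives $\mathbb E\Phi^j\le j!$, so $\mathbb E\exp(\Phi/2)\le2$. Thus $\mathbb E[\Phi;\Phi>CH]\le\sigma^2$. Splitting $\mathbb E[\Phi\varphi]$ at $\Phi=CH$ proves the lemma. ∎

Write $\mathrm{var}(s,\eta)$ and $\mathrm{cost}(s,\eta)$ for the variance and expected cost of $Z(s,\eta)$, and put $\beta(s)=b(s)+\sigma^2$. Let $\mathcal C$ be the multiset consisting of the return points and the children used by one copy of $\mathsf B_{u,a}$. It is empty if nothing is selected.

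**Lemma 4.** *There is an integer $K\le CH^C$ such that, for $\sigma\le\eta\le1$ and $|s|<m$:*

*(i) $|\mathcal C|\le K$ and $\mathbb E\sum_{v\in\mathcal C}\beta(v)\le K\beta(s)$;*

*(ii) except with probability $K\beta(s)/\eta^2$, every $v\in\mathcal C$ has $r(v)<r(s)$;*

*(iii) $\mathrm{var}(s,\eta)\le K(\eta^2+\beta(s))+\frac KM\,\mathbb E\sum_{v\in\mathcal C}\mathrm{var}(v,\Lambda\eta)$;*

*(iv) $\mathrm{cost}(s,\eta)\le KL^k+M\,\mathbb E\sum_{v\in\mathcal C}\mathrm{cost}(v,\Lambda\eta)$.*

*Proof.* Quantities involving $u$ are taken to be zero when nothing is selected.

*Parts (i) and (iv).* Clearly $|\mathcal C|\le T+1/\rho$. Given $\omega$ and the selection, each return point contributes at most $b(u)$ to $\mathbb E\sum_{v\in\mathcal C}b(v)$, by optional stopping. The children contribute at most $b(u)/\rho$. Lemma 3 with $\varphi=(f-W)^2$ gives $\mathbb Eb(u)\le CH\beta(s)$, which proves (i).

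The call inspects at most $CH^2L$ prefixes. It therefore runs $\mathrm{FC}_{k-1}$ at most $CH^3L$ times, and it runs $\mathrm{FC}_k$ at most $CH$ times. Lemma 1 and $\log L\le H$ give (iv).

*Correctness of the tests.* Let $d(v)=|W(v)-W(s)|$. Call the test of $v$ at scale $\lambda$ *valid* if $e(s),e(v)\le\theta\lambda/4$. Let $\mathcal G_1$ be the event that Lemma 1(i)–(ii) holds for the calls in every valid test performed. Each call uses fresh randomness when it is first made, so $\mathcal G_1$ fails with probability at most $CH^3\sigma^2$. On $\mathcal G_1$, valid tests satisfy

$$\text{alarm}\ \Rightarrow\ d(v)>\lambda/2,\qquad\text{no alarm}\ \Rightarrow\ d(v)\le3\lambda/2.\tag{2}$$

Indeed, $\mathrm{FC}_k$ does not abstain. If $\mathrm{FC}_{k-1}$ abstains at $v$, then $r(v)=k$, so no fork precedes $v$ and $d(v)=0$. If neither abstains, both outputs have error at most $\lambda/4$.

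For a path $t'\succeq s$, define its noise level

$$\nu(t')=\max\Big\{\eta,\ \frac8{\theta q_0}\max_{s\preceq v\preceq t'}e(v)\Big\}.$$

Tests on $t'$ at scales at least $\nu(t')$ are valid. We have $\nu\le C$, and Doob's inequalities give

$$\mathbb E\nu(t)^2\le\eta^2+Cb(s),\qquad\mathbb P(\nu(t)>\eta)\le Cb(s)/\eta^2.\tag{3}$$

*Part (ii).* Suppose $\mathcal G_1$ holds and $\nu(t)=\eta$. The successor of a selected $u$ is far, so it has $d>0$ by (2). Some prefix from $s$ to $u$ is therefore a fork. Every $v\in\mathcal C$ strictly extends $u$, so $r(v)<r(s)$. Now (3) and $\eta\le1$ give (ii).

*The selected scale is small.* Call a number $\lambda=2^i\eta$ *ambiguous* if $d(v)\in(\lambda/2,3\lambda/2]$ for some $v$ between $s$ and $t$. The function $d$ takes at most $k$ nonzero values there, and each makes at most two numbers ambiguous. So there is an unambiguous $\lambda^*$ with

$$\nu(t)\le\lambda^*\le2^{2k+1}\nu(t).$$

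If $\lambda^*>1$, every prefix counts as $\lambda^*$-near.

Suppose the procedure reaches scale $\lambda^*$ and finds an exit $u$, with successor $ua$ on $t$. On $\mathcal G_1$, (2) and unambiguity give $d(u)\le3\lambda^*/2<d(ua)$. Thus $u$ is a fork and $a$ is heavy.

Call a continuation of $u$ *safe* if it takes $a$, then moves $W$ monotonically away from $W(s)$, and keeps $e\le2e(u)/q_0$. By (F1) and (F2), this has probability at least $q_0/2$. On a safe continuation, all checkpoint tests at scale $\lambda^*$ are valid and have $d>3\lambda^*/2$. Hence safe pilots escape on $\mathcal G_1$. By Chernoff's bound, at least $Tq_0/4$ pilots are safe except with probability $\delta$, and then the exit is approved.

If $t$ is $\lambda^*$-near, it has no exit at any scale from $\lambda^*$ upward. So, outside the failure events above, either an exit of scale at most $\lambda^*$ is selected, or nothing is selected and $t$ is $\lambda^*$-near.

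*The second case of (1) is rare.* Condition on the tests. An exit with $q<q_0/8$ is approved with probability at most $\delta$, by Chernoff's bound. An exit with $q\ge q_0/8$ has $(1-q)^T\le\delta$. Summing over scales, the second case has probability at most $CH\delta$.

*Part (iii).* Let $\mathcal G$ be the event that none of these failures occurs. Then $\mathbb P(\mathcal G^c)\le CH^3\sigma^2$. On $\mathcal G$, an inspected $\lambda^*$-near prefix $v$ of a path $t'$ satisfies

$$|V(v)-V(s)|\le4\max\{\lambda^*,\nu(t')\}.$$

To see this, take the least $\lambda=2^i\eta$ that is at least this maximum. If $\lambda>1$, the bound is trivial. Otherwise the test at $\lambda$ is valid and raises no alarm, so $|V(v)-V(s)|\le d(v)+e(v)+e(s)\le2\lambda$.

Apply this bound to $u$ and the return points, or to $t$ if nothing is selected. Let $t_1,\dots,t_T$ be the correction continuations, drawn in advance. On $\mathcal G$ we obtain

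$$|Z^*-V(s)|\le CT\nu(t)+C\sum_i\nu(t_i).$$

Off $\mathcal G$, we have $|Z^*-V(s)|\le T+1$. Lemma 3 with $\varphi=\nu^2$ and (3) now give $\operatorname{Var}Z^*\le CH^C(\eta^2+\beta(s))$.

It remains to add the variance of the estimates $\hat V$. They are conditionally independent and unbiased, and their coefficients in (1) have absolute value at most $T+1$. Since $\mathsf B_{u,a}W=W(u)$, Jensen's inequality gives $\operatorname{Var}_a(\mathsf B_{u,a}V)\le b(u)$. The added variance is therefore at most

$$\frac{(T+1)^2}{M}\Big(\mathbb Eb(u)+\mathbb E\sum_{v\in\mathcal C}\mathrm{var}(v,\Lambda\eta)\Big).$$

This proves (iii). ∎

**Solving the recursion.** Put $A_{-1}=A'_{-1}=0$ and

$$A_j=K+\Lambda^2A_{j-1},\quad B=2K+K\Lambda^2A_k,\quad A'_j=KL^k+MKA'_{j-1},\quad B'=2MK^2A'_k.$$

With $j=r(s)$ and $\beta=\beta(s)$, we claim that

$$\mathrm{var}(s,\eta)\le A_j\eta^2+B\beta,\qquad\mathrm{cost}(s,\eta)\le A'_j+B'\beta/\eta^2.$$

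Both hold when $\eta>1$ or $|s|=m$. If they hold at $\Lambda\eta$, then Lemma 4 gives

$$\mathrm{var}(s,\eta)\le K(\eta^2+\beta)+\frac KM\big(K\Lambda^2A_{j-1}\eta^2+K^2\Lambda^2A_k\beta+KB\beta\big),$$

$$\mathrm{cost}(s,\eta)\le KL^k+M\Big(KA'_{j-1}+K^2A'_k\frac\beta{\eta^2}+\frac{KB'}{\Lambda^2}\frac\beta{\eta^2}\Big).$$

Since $K^2/M=MK/\Lambda^2=1/2$, the claim follows.

At the root, $\eta=\sigma$ and $\beta\le2\sigma^2$. One copy of $Z(\emptyset,\sigma)$ thus has variance at most $CH^C\sigma^2$ and expected cost at most $n_0=CH^CL^k$. Averaging $\lfloor n/n_0\rfloor$ copies proves Theorem 2. ∎

### A.4 Unknown Residual Variance

We use Lepski's method, assuming $n\ge CL^k\log^C(nL)$. For each $\sigma=1,1/2,\dots$, down to the first value at most $1/n$, run $C\log n$ independent copies of RFC. Give every copy an equal share $n'$ of the budget. Run it with expected budget $n'/10$, and abort it with output $0$ if it would exceed $n'$.

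Let $\varepsilon_\sigma^2$ be ten times the variance bound of Theorem 2. If $\sigma\ge\sigma_k$, then by Markov's and Chebyshev's inequalities each copy is within $\varepsilon_\sigma$ of $V(\emptyset)$ with probability at least $0.8$. Except with probability $n^{-3}$, the interval of radius $\varepsilon_\sigma$ around the median then contains $V(\emptyset)$ for all such $\sigma$.

Intersect these intervals in order of decreasing $\sigma$ for as long as the intersection is nonempty. Return a point of it, clipped to $[0,1]$. Its error is at most $2\varepsilon_\sigma$ for the smallest grid value $\sigma\ge\sigma_k$. That value is at most $2\max\{\sigma_k,1/n\}$, which gives the stated bound. ∎

### A.5 Proof of Theorem 3

**The hard models.** All tokens are fair bits. A rollout can be simulated by querying one leaf, so we let the method query leaves of its choice, without repetition.

Let $D=\lfloor m/(2k)\rfloor$ and $\gamma_j^2=\gamma^2L^{1-j}$ for $1\le j\le k+1$, with $\gamma$ chosen below. A *level-$j$ block*, for $0\le j\le k$, is the subtree of a prefix of length $m-jD$. We assign values to blocks from the top down, making all random choices independently.

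- Each level-$k$ block has value $\mu+\zeta$, with its own $\zeta\sim\mathcal N(0,\gamma_{k+1}^2)$.
- Each block of level $j\ge1$ draws a *hidden depth* $\tau$ uniformly from $\{0,\dots,D-1\}$. Each of its prefixes $u$ at relative depth $\tau$ draws a *mask* $z_u\sim\mathcal N(0,\gamma_j^2)$.
- If that block has value $\xi$, its level-$(j-1)$ sub-blocks below $u0$ get value $\xi+z_u$. Those below $u1$ get value $\xi-z_u$.

Let $X(t)$ be the value of leaf $t$, and let $f(t)$ be $X(t)$ clipped to $[1/4,3/4]$. We answer a query with $X(t)$, which only helps the method.

A leaf *opens* when it is queried. A block of level $j\ge1$ opens at its $L^j$-th query, or earlier at a *hit*. A hit occurs when two queried leaves of the block part exactly at its hidden depth. Let $O_j$ count the level-$j$ blocks that open, and let $O_j(G)$ count those inside a block $G$. We treat the whole tree as a block of level $k+1$ that never opens, with value $\mu$ and masks $\zeta$.

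**Lemma 5.** *Fix all hidden depths in a block $G$ of level $j\ge1$. Query $G$ adaptively, stopping before a query that opens $G$ is answered. The transcript laws $P_\xi$ for different values $\xi$ of $G$ are mutually absolutely continuous, and*

$$\mathrm{KL}(P_\xi\|P_{\xi'})=\tfrac12(\xi-\xi')^2\,\mathbb E_\xi I_G,\qquad I_G\le\sum_{i=1}^j\frac{O_{i-1}(G)}{\gamma_i^2}.$$

*Here $I_G$ is the Fisher information about $\xi$ in the set of leaves answered.*

*Proof.* Take a fixed set of leaves that does not open $G$. Its values form a vector $\xi\mathbf 1+Ag$, where $g$ lists the standardized masks. We construct $h$ with $Ah=\mathbf 1$.

Each top-level mask of $G$ has queried leaves on at most one side. If some sub-block directly under this mask is open, shift the mask so as to raise those leaves by one. This adds $\gamma_j^{-2}$ to $\|h\|^2$, and we charge it to the open sub-block. Otherwise, apply the same construction inside each queried sub-block. Every queried leaf is raised exactly once, and $\|h\|^2$ is at most the stated sum.

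A change in $\xi$ is thus equivalent to a shift of $g$ along $h$. So the laws are equivalent, and $I_G\le\|h\|^2$.

Given the earlier answers, each answer is Gaussian. Its mean is affine in $\xi$ and its variance is free of $\xi$; if the variance is zero, so is the slope. The ratios of squared slope to variance sum to $I_G$. The chain rule for KL divergence gives the identity for adaptive queries. ∎

**Lemma 6.** *If the expected number of queries is $\bar n$, then $\mathbb EO_j\le C\bar n(\log L/L)^j$ for $0\le j\le k$.*

*Proof.* We have $\mathbb EO_0=\bar n$. Fix a block $G$ of level $j\ge1$, and put $N=L^j$. Condition on its value $\xi$, the hidden depths of its lower-level blocks, all leaf values outside $G$, and the method's coins. This determines whether $G$ is ever queried; suppose it is.

Stop when the method halts, or when it has chosen the query that opens $G$. Whenever a query opens a level-$(j-1)$ sub-block, add an *announcement* of that sub-block's value to the transcript before the answer. Consider three transcript laws.

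- $\mathsf P_\tau$ is the true law given $\tau$.
- $\mathsf Q_\tau$ answers queries in unopened sub-blocks as if those sub-blocks had value $\xi$. It announces the true values $\xi\pm z_u$. After an announcement, answers in that sub-block follow their true conditional law given the announced value and the earlier answers.
- $\mathsf R$ is like $\mathsf Q_\tau$, except for announcements. It chooses uniformly among repeating each earlier announcement and drawing afresh from $\mathcal N(\xi,\gamma_j^2)$.

Before a hit, each announcement under $\mathsf Q_\tau$ either repeats a specific earlier one or is a fresh draw. The law $\mathsf R$ has at most $N$ options, so $d\mathsf Q_\tau/d\mathsf R\le N^{O_{j-1}(G)}$.

Next, condition on the top-level masks of $G$. The laws $\mathsf P_\tau$ and $\mathsf Q_\tau$ then differ only in the answers from unopened sub-blocks. The computation in Lemma 5 and data processing give

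$$\mathrm{KL}(\mathsf P_\tau\|\mathsf Q_\tau)\le\tfrac12\mathbb E[z_*^2I],\qquad I=\sum_{i=1}^{j-1}\frac{O_{i-1}(G)}{\gamma_i^2}\le\frac{kN}{\gamma_j^2}.$$

Here the counts are taken at the stopping time, and $z_*$ is the largest absolute top-level mask above an answered leaf.

At most $N$ such masks are met. In order of first contact, they are independent $\mathcal N(0,\gamma_j^2)$ variables. Hence $\mathbb E(z_*^2/\gamma_j^2-\alpha)_+\le4N\exp(-\alpha/2)$. Taking $\alpha=2\log(4kN^3)$ gives $\mathbb E[z_*^2I]\le\alpha\gamma_j^2\,\mathbb EI+1/N$. Combining the two comparisons,

$$\mathrm{KL}(\mathsf P_\tau\|\mathsf R)\le C\log L\sum_{i=1}^jL^{i-j}\,\mathbb EO_{i-1}(G)+\frac1N.\tag{4}$$

Apart from the stopping rule, $\mathsf R$ does not use $\tau$. Any $N$ leaves part at fewer than $N$ depths. So under $\mathsf R$ with uniform $\tau$, a hit has probability at most $N/D$. The Donsker–Varadhan inequality, applied to $\frac12\log D$ times the indicator of a hit, yields

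$$\tfrac12\log D\cdot\mathbb P(\text{hit})\le\mathbb E_\tau\mathrm{KL}(\mathsf P_\tau\|\mathsf R)+N/\sqrt D.$$

For $m\ge C$, we have $\log D\ge L/2$ and $N/\sqrt D\le1/N$.

Remove the conditioning and sum over $G$. In expectation, at most $\bar n$ level-$j$ blocks are queried, and at most $\bar n/N$ receive $N$ queries. With $o_j=L^j\,\mathbb EO_j/\bar n$, inequality (4) gives

$$o_j\le C+C\log L\sum_{i<j}o_i.$$

Since $o_0=1$, induction gives $o_j\le C(\log L)^j$. ∎

**Part (a).** For sufficiently small constants $c_1,c_2$, set

$$\gamma^2=\frac{c_1\min\{1,\sigma^2L^k\}}{\log L},\qquad\varepsilon^2=\frac{c_2\gamma^2}{n(\log L)^k},\qquad\mu\in\{\tfrac12,\tfrac12+\varepsilon\}.$$

Then $\varepsilon\le1/8$, and each $X(t)$ is Gaussian with mean $\mu$ and variance at most $2\gamma^2$. For $c_1\le1/(256k)$, the Gaussian tail bound gives

$$\mathbb E(X-f)^2\le8\gamma^2\exp\big(-1/(256\gamma^2)\big)\le8\gamma^2L^{-k}.$$

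Let $W(u)$ be $\mu$ plus the signed masks $z$ passed on the way to $u$. This is a $k$-fork profile, and $X-W=\zeta$ at the leaves. Averaging also over the random model, $\mathbb E(f-W)^2\le18\gamma^2L^{-k}\le\sigma^2/2$. The function $\psi(\mu)=\mathbb Ef$ has derivative $\mathbb P(1/4<X<3/4)\ge1/2$ on $[1/2,5/8]$. So its two values differ by at least $\varepsilon/2$.

There are at least $2^{m/2}$ independent level-$k$ blocks. In any of them where the mean of $(f-W)^2$ exceeds $1$, replace $W$ by the constant $\mu$. Both $\sigma^4$ and $\varepsilon^2$ are at least $2^{-0.4m}$. By Hoeffding's inequality, except with probability $2^{-m}$,

$$\sigma_k\le\sigma\qquad\text{and}\qquad|V(\emptyset)-\psi(\mu)|\le\varepsilon/8.\tag{5}$$

The tree has $2^m$ leaves, so a method admissible for $\mathcal R_n(\sigma)$ has $\bar n\le n+1$.

Apply Lemma 5 to the whole tree and average over the hidden depths. By Lemma 6, the KL divergence between the transcripts for the two values of $\mu$ is at most

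$$\frac{\varepsilon^2}2\sum_{i=1}^{k+1}\frac{\mathbb EO_{i-1}}{\gamma_i^2}\le\frac{C\varepsilon^2n(\log L)^k}{\gamma^2}\le\frac18.$$

By Pinsker's inequality, for one of the two values the estimate misses $\psi(\mu)$ by at least $\varepsilon/4$ with probability at least $3/8$. In view of (5), some model with $\sigma_k\le\sigma$ has estimation error at least $(3/8-2^{-m})\varepsilon^2/64$. This proves (a).

**Part (b).** Set every $\zeta$ to zero, which does not affect Lemma 6, and draw $\mu$ uniformly from $[1/2,5/8]$. Choose $\gamma$ so small that, with probability at least $0.99$, no leaf is clipped. On that event, $\sigma_k=0$ and $V(\emptyset)=\mu$. The method therefore outputs $\mu$ with probability at least $0.66$.

If no level-$k$ block opens, Lemma 5 shows that $\mu$ has a density given the transcript and the hidden depths. The output then equals $\mu$ with probability zero. Hence

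$$0.66\le\mathbb EO_k\le Cn(\log L/L)^k,$$

which proves (b). ∎
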